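# Selling Data of Unknown Quality: Pay-As-You-Go Is Approximately Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller offers training data to a machine learner, and neither knows how good it is until some of it has changed hands. Chen, Li and Xu (2022) studied a free sample followed by a posted price, and asked whether better mechanisms exist. We study all randomized multi-round mechanisms without refunds, allowing the learner to return under new identities. For homogeneous data and a common prior, selling points one at a time, at prices that depend on the accuracies seen so far, earns at least $1/7$ of the optimal revenue. This holds for every prior, every type distribution and all monotone valuations. In contrast, a free sample with one price can lose a factor $k$, the number of types. With private priors, we show that the worst-case loss of pay-as-you-go pricing is $(1+o(1))\ln\ln k$. With $\kappa$ heterogeneous sources and a common prior, it is $\Theta(\log\kappa)$. For known quality, our proof improves the factor $5.4$ for pricing ordered items to $3.15$.

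## 1. Introduction

The worth of a training set depends on the model that is trained on it. When a seller (she) owns the data and a machine learner (he) owns the model, neither can appraise the trade alone. Two features, which go back to Arrow (1962), shape the sale:

- *Quality is learned by delivery.* The parties discover how the model performs on some data only after the learner receives it.
- *Delivery cannot be undone.* The learner keeps both the data and what it taught him. In a market with many anonymous learners, he can return under another name and use both.

Chen et al. (2022) proposed *pricing via costly signaling*: give away a sample, observe its accuracy, and price the remainder. They optimized within this class and left open what other mechanisms can achieve. The alternatives include menus of trials, lotteries over quantities, and prepaid contracts whose deliveries depend on early results.

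We show that one simple format is nearly as good as all of these. A *pay-as-you-go tariff* quotes a price for the next data point given the accuracies observed so far, and the learner stops when he likes.

**Challenges.** When quality is known, a complex mechanism can be simplified by pricing each item at the cheapest cost of extracting it from that mechanism. When quality is unknown, the cheapest route depends on accuracies that nobody has seen. It also depends on the outcomes in which the learner wants more data, and these are private. Pricing every step by its own cheapest route can overcharge a purchase of $n$ points by a factor $n$. We need one route that is cheap for every learner, whenever he stops.

**Results and Techniques.** For homogeneous data and a common prior, tariffs are $7$-approximately optimal (Theorem 3.1), even if the learner can understate his accuracy. Under single crossing, a dynamic program finds the best tariff (Theorem 3.4). No constant is possible if the competing mechanism may give refunds or prevent the learner from returning (Proposition 3.6). For private priors we determine the loss including its leading constant (Theorem 3.7), and for heterogeneous data we determine its order (Theorem 4.1).

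The main idea is a game between purchasing strategies of equal budget, won by the strategy that obtains more data. An equilibrium strategy is outlasted by any rival with probability at most $1/2$. We replay this game under the current posterior while raising the budget by a factor $4/3$. The chance of lagging behind a learner then shrinks faster than the budget grows.

**Related Works.** Returning buyers are the subject of *buy-many* mechanism design (Briest et al., 2010; Chawla et al., 2019). The closest work is Chawla et al. (2022). For goods of known quality, they show that item pricing is $5.4$-approximate for totally ordered items and $\Theta(\log\kappa)$-approximate for $\kappa$ ordered categories. Their model has no hidden state for either party to learn. We borrow the random scaling of prices from Chawla et al. (2019). Our game adapts maximal lotteries (Fishburn, 1984) and stable lotteries (Cheng et al., 2019).

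In data markets, resistance to repeated purchases is called *arbitrage-freeness* (Koutris et al., 2015; Chen et al., 2019). Wu et al. (2026) study it for static menus of experiments, and leave open its extension to the interactive protocols of Babaioff et al. (2012). Gradual release and free samples are studied in other models by Hörner & Skrzypacz (2016), Drakopoulos & Makhdoumi (2023) and Ananthakrishnan et al. (2026).

## 2. Preliminaries

**Data.** The seller has $\kappa$ finite sources, and points from the same source are interchangeable. A *holding* $x$ lists how many distinct points of each source the learner has. Holdings are ordered coordinatewise. Homogeneous data is the case $\kappa=1$, with $n$ points.

The *state* $\omega$ gives the accuracy $\omega(x)$ of the model trained on each holding, with $\omega(0)=0$. Accuracies lie in a finite set, and $\Omega$ is the set of all states. The *view* at $x$ consists of $x$ and the accuracies $\omega(y)$ for $y\le x$.

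**The learner.** He has a private type $b\in\{1,\dots,k\}$ with probability $\varphi(b)$. Given $b$, the state has law $P_b$. The prior is *common* if $P_b=P$ for all $b$. His value $v_b(x,\omega)$ is any function that is nondecreasing in $x$.

In Chen et al. (2022), a quality $q$ is drawn from a prior, accuracies are drawn given $q$, and accuracy $r$ is worth $u(r,b)$. For a learner who keeps his best model, this is the case $v_b(x,\omega)=\max_{y\le x}u(\omega(y),b)$. We allow any joint law of the accuracies.

**Mechanisms.** A mechanism $\mathcal M$ is a randomized interactive protocol for one *session*. In any order and for any number of rounds, the seller may:

- exchange messages with the learner;
- request a nonnegative payment;
- deliver a point of her choice;
- observe the accuracy on any subset of the points delivered in this session.

The learner may abandon a session at any time. A *plan* is an adaptive strategy that opens and interleaves any number of sessions, and halts almost surely in every state. The seller cannot link sessions and uses independent randomness in each. The learner pools all the points he receives.

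Each type follows a plan that maximizes expected value minus payment. We consider mechanisms for which such plans exist, and break ties in the seller's favor. Let $U_b$ and $c_b$ be type $b$'s expected utility and payment. The revenue is $\sum_b\varphi(b)c_b$, and $\mathsf{OPT}$ is its supremum over mechanisms. This benchmark covers every *arbitrage-free* mechanism, meaning one in which a single session is optimal.

**Tariffs.** A *rule* $\sigma$ is a deterministic procedure that starts at holding $0$ and, given its current view, either stops or takes a point from some source. Its final holding is $\sigma(\omega)$. There are finitely many rules. For $\kappa=1$ they are the stopping times of the learning curve.

A *tariff* is a rule with a nonnegative price on each step. The learner decides only when to stop. Each source releases its points in a fixed order, so a second session offers nothing new and tariffs are arbitrage-free. Costly signaling is a tariff with at most one positive price along each path. Let $\mathsf{TAR}$ be the supremum of revenue over tariffs.

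In examples we leave the weights $\varphi$ unnormalized, which does not affect ratios.

## 3. Pricing Homogeneous Data

Throughout this section, $\kappa=1$.

### 3.1. The Common Prior Case

**Theorem 3.1.** *Suppose the prior is common. For every mechanism there is a distribution over tariffs under which each type $b$ pays at least $c_b/7$ in expectation. Hence $\mathsf{OPT}\le7\,\mathsf{TAR}$.*

The tariff is drawn once and then published, so some deterministic tariff attains the revenue bound.

*Proof overview.* Call a rule $B$-affordable if the learner can extract its data from the mechanism at expected cost at most $B$ in every state. Stage $j$ of our tariff charges $B_j=B_0(4/3)^j$. It then delivers the data of a $B_j$-affordable rule drawn from the equilibrium described in Section 1.

The learner could imitate this tariff inside the mechanism, so it gives him no extra utility. Conversely, he can use it to reproduce the outcome of his optimal plan at a controlled cost. His utility must therefore rise by a constant fraction of $c_b$ as prices are scaled down. He can gain that much from a discount only if he is paying a comparable amount. Appendices A and B give the full proof.

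**Remark 3.2.** Prices that depend on accuracy invite the learner to underperform. Theorem 3.1 remains true if, in every mechanism including tariffs, he may show any accuracy below the true one (Appendix B).

With a single possible state, the first $t$ points form the $t$-th item in the ordered-items model of Chawla et al. (2022), and tariffs are item pricings. We improve their factor of $5.4$.

**Corollary 3.3.** *If the state is known, then $\mathsf{OPT}\le3.15\,\mathsf{TAR}$.*

Two questions follow. Can a good tariff be computed? Are the restrictions on the benchmark needed?

**First Question.** For a view $w$ at holding $t<n$, let
$$\Delta_b(w)=\mathbb E[v_b(t+1,\omega)-v_b(t,\omega)\mid w].$$
*Single crossing* means that $\Delta_b(w)$ is nondecreasing in $b$. It holds when $u(r,b)$ has increasing differences.

**Theorem 3.4.** *Under single crossing and a common prior supported on $N$ listed learning curves, an optimal tariff can be found with $O(knN)$ arithmetic operations. It earns at least $\mathsf{OPT}/7$.*

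The proof is in Appendix C. Costly signaling has no constant guarantee, even under single crossing.

**Example 3.5.** Let $n=k$, $\omega(t)=t/k$, $u(t/k,b)=h^{\min(t,b)}$ for $t\ge1$, and $\varphi(b)=h^{-b}$. Charging $h^t$ in total for $t$ points earns $k$. After any free sample, type $b$ rejects every price above $h^b$, so one price earns at most $h/(h-1)$. The ratio approaches $k$ as $h$ grows.

**Second Question.** Both restrictions are needed, as Appendix E shows.

**Proposition 3.6.** *There are common-prior instances in which:*

*(a) a mechanism that limits the learner to one session earns $\Omega(k)\,\mathsf{TAR}$;*

*(b) an arbitrage-free mechanism with refunds earns at least $(1-o(1))\ln n\cdot\mathsf{TAR}$.*

### 3.2. Private Priors

A learner who knows his own model may predict its learning curve better than the seller can. We measure the disagreement among types by
$$D=\max_w\sum_{\omega}\max_bP_b(\omega\mid w),\tag{1}$$
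where only types with $P_b(w)>0$ are counted. A common prior gives $D=1$, and always $D\le k$. If all priors are within a factor $1\pm\epsilon$ of one prior, as in the robust model of Chen et al. (2022), then $D\le\frac{1+\epsilon}{1-\epsilon}$.

**Theorem 3.7.** *As $D\to\infty$, we have $\mathsf{OPT}\le(1+o(1))\ln\ln D\cdot\mathsf{TAR}$. Moreover, the supremum of $\mathsf{OPT}/\mathsf{TAR}$ over instances with $k$ types is $(1+o(1))\ln\ln k$.*

The upper bound replays each stage's game about $\log_2D$ times. The lower bound uses contracts that continue only while the learner correctly predicts his next accuracy. It needs only valuations of the form $u(r,b)$. See Appendix D.

## 4. Pricing Heterogeneous Data

With several sources, a mechanism may let the learner choose among them, or test his model on random subsets. A tariff instead puts all the data in one adaptive order chosen by the seller.

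**Theorem 4.1.** *For any number of sources and any priors,*
$$\mathsf{OPT}\le O\big(\log(2\kappa)+\log\log(4D)\big)\cdot\mathsf{TAR}.$$
*The dependence on $\kappa$ is tight for general valuations, even when the state is known.*

The bound does not depend on the sizes of the sources. Taking one point per source covers the sale of $\kappa$ features with arbitrarily correlated qualities. The proof is in Appendix F.

## 5. Conclusions and Future Works

For homogeneous data and a common prior, once the learner can return, no refund-free mechanism beats pay-as-you-go pricing by more than a factor of $7$. Three questions remain:

- What is the best constant in Theorem 3.1?
- Without single crossing, our proof is existential. Is there a polynomial-time constant approximation?
- Is some simple format approximately optimal when refunds are allowed?

## A. From Mechanisms to Tariffs

This appendix applies to all $\kappa$ and $D$. Fix a mechanism $\mathcal M$.

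For a plan $s$, let $c_s(\omega)$ be its expected payment in state $\omega$. The plan *exits* $x$ when its holding first fails to be $\le x$. Up to and including that delivery, every accuracy observed belongs to the view $w$ at $x$. The exit probability is therefore a function $e_s(w)$ of that view. In a fixed state it is nonincreasing in $x$. For the same reason, the view at $x$ determines whether a rule satisfies $\sigma(\omega)\le x$.

**Definition A.1.** A rule $\sigma$ is *$B$-affordable* if some plan, in every state $\omega$, almost surely ends with a holding $\ge\sigma(\omega)$ and pays at most $B$ in expectation.

Let $\mathcal S(B)$ be the set of these rules. It contains the rule that takes nothing.

**Lemma A.2.** *For every distribution $Q$ on $\Omega$, there is a random tuple $\sigma^1,\dots,\sigma^{2\kappa-1}\in\mathcal S(B)$, independent of $\omega\sim Q$, such that every $\sigma\in\mathcal S(B)$ satisfies*
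$$\Pr\big[\sigma(\omega)\not\le\max_l\sigma^l(\omega)\big]\le\tfrac12,$$
*where the maximum is coordinatewise.*

*Proof.* By the minimax theorem for finite games, it suffices to respond to a random $\sigma$ with known law $\nu$. Draw the tuple i.i.d. from $\nu$. Given $\omega$, the $2\kappa$ holdings are i.i.d. In each coordinate, $\sigma(\omega)$ is therefore the strict maximum with probability at most $1/(2\kappa)$. Take a union bound over coordinates. □

**The tariff.** Let $Q_w(\omega)$ be the distribution proportional to $\max_bP_b(\omega\mid w)$. By (1), $P_b(\cdot\mid w)\le DQ_w$. Distributions conditioned on null events may be chosen arbitrarily. We may assume that some $c_b$ is positive. Put
$$K=1+\lceil\log_2D\rceil,\qquad L=(2\kappa-1)K,\qquad B_j=\tfrac13\left(\tfrac43\right)^j\min_{b:\,c_b>0}c_b.$$

Stage $j=0,1,\dots$ begins at holding $x_j$ with view $w_j$, where $x_0=0$. It charges the fee $LB_j$ and then runs $K$ rounds. A round that begins at view $w$ proceeds as follows.

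1. Draw a tuple from Lemma A.2 for $\mathcal S(B_j)$ and $Q_{w_j}(\cdot\mid w)$.
2. Execute each rule in the tuple, delivering every point that it takes and the learner does not yet have.

The price of a point is the sum of the fees charged since the previous delivery. If no further point is ever delivered, the tariff stops. Making all draws in advance, independently for each stage, round and view, gives a random tariff $\Pi$.

Fix a type $b$. Let $V_\Pi(\alpha)$ be his best utility when the prices of $\Pi$ are multiplied by $\alpha$.

**Lemma A.3.** *$V_\Pi(1)\le U_b$ for every realization of $\Pi$.*

*Proof.* Fix a deterministic stopping policy for $\Pi$. The learner imitates it in $\mathcal M$. Whenever the policy pays for stage $j$, he carries out that stage himself, running the affordable plan of each of its $L$ rules in fresh sessions. He obtains at least the holding that the tariff gives, and hence every view that the tariff or policy reads.

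Given $\omega$, the stages paid for and the rules drawn are fixed. His expected payment is thus at most the sum of the fees. His value is at least that of the policy, by monotonicity. □

Say that a plan $s$ is *$(A,d)$-coverable*, with $A,d\ge1$, if the following holds. For all $\delta\in(0,1]$ and $B>0$, some $\sigma\in\mathcal S(B)$ satisfies
$$A\,c_s(\omega)\le\delta^dB\quad\Longrightarrow\quad e_s\big(\text{view at }\sigma(\omega)\big)<\delta\qquad\text{for all }\omega.\tag{2}$$

**Lemma A.4.** *Suppose $c_b>0$ and type $b$'s optimal plan $s$ is $(A,d)$-coverable. Let $J_\delta=\min\{j:e_s(w_j)<\delta\}$. The policy that stops at $x_{J_\delta}$ pays at most $17ALc_b/\delta^d$ in expectation over $\Pi$ and $\omega\sim P_b$. Its expected value $g(\delta)$ satisfies*
$$\int_0^1g(\delta)\,d\delta\ge U_b+c_b.$$

*Proof.* We first show that every fixed $\sigma\in\mathcal S(B_j)$ satisfies
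$$\Pr\big[\sigma(\omega)\not\le x_{j+1}\ \big|\ \text{history before stage }j\big]\le\tfrac12.\tag{3}$$
Suppose for the moment that $\omega\sim Q_{w_j}$. The construction reads $\omega$ only through the current view. At the start of a round with view $w$, the state therefore has law $Q_{w_j}(\cdot\mid w)$. Moreover, $w$ determines whether the holding already dominates $\sigma(\omega)$.

By Lemma A.2, each round at least halves the probability that it does not. After $K$ rounds this probability is at most $2^{-K}$. Under the true law $P_b(\cdot\mid w_j)$ it is at most $D2^{-K}\le1/2$, which proves (3).

*Payment.* Put $Y=Ac_s(\omega)/\delta^d$ and $\theta_j=\Pr[e_s(w_j)\ge\delta]=\Pr[J_\delta>j]$. Let $\sigma$ be given by (2) for $B=B_j$. If $e_s(w_{j+1})\ge\delta$, then $e_s(w_j)\ge\delta$, and either $Y>B_j$ or $\sigma(\omega)\not\le x_{j+1}$. By (3),
$$\theta_{j+1}\le\tfrac12\theta_j+\Pr[Y>B_j].$$
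Since $\sum_{j:B_j<Y}B_j\le4Y$, every partial sum $S$ of $\sum_jB_j\theta_j$ obeys
$$S\le B_0+\tfrac23S+\tfrac{16}3\,\mathbb EY.$$
The expected payment is therefore at most $L(3B_0+16\,\mathbb EY)\le17ALc_b/\delta^d$. In particular, $J_\delta$ is almost surely finite.

*Value.* Fix $\omega$ and the draws. Let $H$ be the final holding of an independent run of $s$, and let $J^*=\min\{j:H\le x_j\}$. For $\delta$ uniform on $(0,1]$,
$$\Pr[J^*>j]=e_s(w_j)=\Pr[J_\delta>j].$$
So $J^*$ and $J_\delta$ have the same law. Hence
$$\int_0^1g(\delta)\,d\delta=\mathbb E\,v_b(x_{J^*},\omega)\ge\mathbb E\,v_b(H,\omega)=U_b+c_b.\qquad\square$$

**Lemma A.5.** *Let $C,d\ge1$ and $\eta\in(0,1)$. Let $\Pi$ be any random tariff with $V_\Pi(1)\le U_b$. Suppose that for each $\delta\in(0,1]$ some policy has expected payment at most $Cc_b/\delta^d$ and expected value $g(\delta)$, where $\int_0^1g\ge U_b+c_b$. Scale all prices by an independent $\alpha\in(0,1]$ with density proportional to*
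$$f(\alpha)=\frac1\alpha\min\big\{1,(C\alpha/\eta)^{1/d}\big\}.$$
*Then type $b$ pays at least $\dfrac{(1-\eta)c_b}{d+\ln(C/\eta)}$ in expectation.*

*Proof.* The function $V_\Pi$ is a maximum of finitely many affine functions. For all but finitely many $\alpha$, every optimal policy pays $-\alpha V_\Pi'(\alpha)$. Let $V=\mathbb EV_\Pi$, and let $R(\alpha)$ be the expected payment at scale $\alpha$. Then
$$V(\alpha)-V(1)=\int_\alpha^1\frac{R(a)}a\,da.$$
At scale $\alpha_\delta=\eta\delta^d/C$, the policy for $\delta$ gives $V(\alpha_\delta)\ge g(\delta)-\eta c_b$. Integrate over $\delta$, use $V(1)\le U_b$, and exchange the integrals:
$$(1-\eta)c_b\le\int_0^1\big(V(\alpha_\delta)-V(1)\big)\,d\delta=\int_0^1R(a)f(a)\,da.$$
Finally, $\int_0^1f=d+\ln(C/\eta)$. □

The laws of $\Pi$ and $\alpha$ are the same for all types. So if every plan is $(A,d)$-coverable, Lemmas A.3–A.5 give a random tariff that collects at least $c_b/\Gamma$ from each type, where
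$$\Gamma=\frac{d+\ln(17AL/\eta)}{1-\eta}.\tag{4}$$

## B. Proof of Theorem 3.1

**Lemma B.1.** *For $\kappa=1$, every plan $s$ is $(1,1)$-coverable.*

*Proof.* For a view $w$ at $t$, let $m(w)$ be the expected payment of $s$ before it exits $t$, counting its whole payment if it never exits. Like $e_s$, this depends only on $w$.

Let $\sigma$ continue at $w$ exactly when $e_s(w)\ge\delta$ and $m(w)\le\delta B$. Since $m(w)\le c_s(\omega)$, implication (2) holds.

To afford $\sigma$, run independent copies of $s$ one after another, each ignoring the others. Halt as soon as the current copy's own holding reaches $\sigma(\omega)$. The learner can recognize this moment because $\sigma$ is a stopping time.

Fix $\omega$ with $\sigma(\omega)=t+1\ge1$, and let $w$ be the view at $t$. Each copy succeeds with probability $e_s(w)$ and costs $m(w)$ in expectation. The expected total is $m(w)/e_s(w)\le B$. □

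*Proof of Theorem 3.1.* Here $A=d=L=1$. With $\eta=1/7$, formula (4) gives $\Gamma=\frac76(1+\ln119)<7$. □

*Proof of Remark 3.2.* Define plans and affordability with under-reporting allowed. Lemmas A.2, A.4 and B.1 are unchanged, with the policy of Lemma A.4 reporting truthfully.

Against a tariff, the learner can postpone advancing any session until he uses it to obtain a new point. He thus needs at most $n$ sessions and finitely many plans, so Lemma A.5 still applies.

For Lemma A.3, fix a deterministic plan against $\Pi$ and imitate each of its sessions separately. A session shows a prefix of a curve $\omega'\le\omega$ determined by $\omega$. When it buys point $t+1$, take the rule that delivers this point. Advance that rule's affordable plan, as if the state were $\omega'$, until it holds $t+1$ points.

This uses only values of $\omega'$ already shown, and it shows nothing above $\omega'\le\omega$. Affordability holds in every state, including $\omega'$, so the expected cost is again at most the fees. □

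*Proof of Corollary 3.3.* Take $\Omega$ to be the single known state. Give $t$ points the total price
$$\pi(t)=\inf\{B>0:\text{taking }t\text{ points is }B\text{-affordable}\},$$
and do not offer them if this is infinite. Then $V_\Pi(1)\le U_b$.

Let $s$ be type $b$'s optimal plan and $t_\delta=\min\{t:e_s(t)<\delta\}$. Lemma B.1 gives $\pi(t_\delta)\le c_b/\delta$. For uniform $\delta$, the quantity $t_\delta$ has the law of the plan's final holding. Lemma A.5 with $C=d=1$ and $\eta=0.32$ gives a factor below $3.15$. □

## C. Proof of Theorem 3.4

We adapt the demand-profile method (Wilson, 1993) to the tree of views of positive probability. A policy is an ancestor-closed set $S$ of views at which the learner buys. At prices $p$, his utility is, up to a constant,
$$\sum_{w\in S}P(w)\big(\Delta_b(w)-p(w)\big).$$
Optimal sets are closed under union. Let $S_b$ be the largest, which is the one the seller prefers, and let $S_0=\emptyset$.

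The terms in $S_b\setminus S_{b+1}$ have nonnegative sum for type $b$, since he could choose $S_b\cap S_{b+1}$. By single crossing, their sum is also nonnegative for type $b+1$. Maximality gives $S_b\subseteq S_{b+1}$.

Let $\Phi_b=\sum_{b'\ge b}\varphi(b')$. Let $\beta(w)$ be the least $b$ with $w\in S_b$, or $k+1$ if there is none. It is nondecreasing along paths. Since type $b$ could choose $S_{b-1}$, his payment on $S_b\setminus S_{b-1}$ is at most his value there. The revenue is therefore at most
$$\sum_{w:\,\beta(w)\le k}P(w)\,\Phi_{\beta(w)}\,\Delta_{\beta(w)}(w).\tag{5}$$

Conversely, take any $\beta$ that is nondecreasing along paths. Charge $\Delta_{\beta(w)}(w)$ at $w$, and stop where $\beta=k+1$. Type $b$'s terms are nonnegative on $\{\beta\le b\}$ and nonpositive elsewhere, so this tariff earns at least (5).

The maximum of (5) is $F(\text{root},1)$, where
$$F(w,b)=\max\Big\{F(w,b+1),\ P(w)\Phi_b\Delta_b(w)+\sum_{w'\text{ child of }w}F(w',b)\Big\}.$$
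Here $F=0$ at holding $n$ and for $b=k+1$. The tree has at most $nN+1$ nodes. □

## D. Proof of Theorem 3.7

**Upper bound.** By Lemma B.1, formula (4) applies with $A=d=1$ and $L=K$. Taking $\eta=1/\ln(17K)$ gives $\Gamma=(1+o(1))\ln\ln D$. Recall that $D\le k$.

**The instance.** Let $T$ be large, $\epsilon=1/T$ and $a_\ell=(1+\epsilon)^\ell$. Let $\Lambda$ be the largest integer with $a_\Lambda\le T/2$, so $\Lambda=O(T\log T)$.

The state is a uniform binary matrix $M$ with $T$ columns. It has $T^6$ rows for each *level* $\ell=0,\dots,\Lambda$. There are $n=T+1$ points. For $t\le T$, the accuracy $\omega(t)$ is a number below $1$ that encodes column $t$, and $\omega(T+1)=1$.

A type $(i,z)$ knows that row $i$ equals $z$. If $i$ has level $\ell$, he values accuracy $1$ at $a_\ell$ and lower accuracies at $0$. Level $\ell$ has total weight $\epsilon/a_\ell$, spread uniformly over its types. Thus $k=(\Lambda+1)T^62^T$ and $\ln\ln k=\ln T+O(1)$. For other values of $k$, use the largest feasible $T$ and duplicate types.

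**A mechanism earns at least $\ln(T/2)$.** In a session, the learner names a row, guesses all its entries, and pays $a_\ell$, where $\ell$ is that row's level. Points are delivered in a fixed order until a guess proves wrong. If all $T$ guesses are right, he receives the last point.

Consider type $(i,z)$ with value $a$. Naming $(i,z)$ gives him utility $0$. Now take any plan. Let $G$ count its sessions that name other rows. Let $E$ be the event that it obtains the last point without ever naming row $i$. Its utility is at most $a\Pr[E]-\mathbb EG$.

Whenever one of these $G$ sessions reveals a column new to him, it fails with conditional probability $1/2$. Each session fails at most once, so $T\Pr[E]\le2\,\mathbb EG$. Since $a\le T/2$, the plan's utility is at most $0$.

Naming $(i,z)$ is therefore optimal, and the revenue is $\epsilon(\Lambda+1)\ge\ln(T/2)$.

**Every tariff earns at most $1+o(1)$.** Let $\mathcal F_t$ be generated by the first $t$ columns. Let $p_t$ be the price of point $t$, infinite if it is not offered. For a learner with value $a$ who knows no row, the continuation utilities $W_t\in[0,a]$ satisfy
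$$W_T=(a-p_{T+1})^+,\qquad W_{t-1}=\big(\mathbb E[W_t\mid\mathcal F_{t-1}]-p_t\big)^+.$$
Write $V^*(a)=W_0$ and $Z_t=W_t-\mathbb E[W_t\mid\mathcal F_{t-1}]$. Then $W_t-p_t\le W_{t-1}+Z_t$. Any policy that buys $\tau$ points thus has realized utility at most
$$V^*(a)+\sum_{t\le\min(\tau,T)}Z_t.$$

If the learner knows row $i$, the event $\tau\ge t$ is determined by that row and $\mathcal F_{t-1}$. Given these, $Z_t$ has mean $\pm\zeta_t(i)$, where
$$\zeta_t(i)=\mathbb E\big[Z_t(-1)^{M_{it}}\mid\mathcal F_{t-1}\big].$$
Bessel's inequality gives $\sum_i\zeta_t(i)^2\le a^2$. The average of $|\zeta_t(i)|$ over the rows of a level is therefore at most $a/T^3$.

Let $V^\ell(a)$ be the average optimal utility of the level-$\ell$ types if their value were $a$. Since they may also ignore their information,
$$V^*(a)\le V^\ell(a)\le V^*(a)+a/T^2.$$

Multiplying a learner's value by $1+\epsilon$ turns a policy with utility $U$ and payment $c$ into one with utility $(1+\epsilon)U+\epsilon c$. So the average payment $R_\ell$ at level $\ell$ satisfies
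$$\epsilon R_\ell\le V^\ell(a_{\ell+1})-(1+\epsilon)V^\ell(a_\ell).\tag{6}$$
Summing over levels and telescoping,
$$\sum_\ell\frac{\epsilon R_\ell}{a_\ell}\le(1+\epsilon)\sum_\ell\left(\frac{V^*(a_{\ell+1})}{a_{\ell+1}}-\frac{V^*(a_\ell)}{a_\ell}+\frac1{T^2}\right)\le(1+\epsilon)\left(1+\frac{\Lambda+1}{T^2}\right).$$
This is $1+o(1)$. □

## E. Proof of Proposition 3.6

(a) The construction is in the style of Hart & Nisan (2013). There are two points. The first has no value, but its accuracy reveals a uniform $z\in\{0,1\}^k$. Type $b$ has weight $2^{-b}$ and values the pair at $2^bz_b$.

Contract $j$ costs $2^j/4$ in advance. It delivers the first point, and delivers the second exactly when $z_j=1$. Type $b$ gets utility $2^b/4$ from contract $b$ and less from any other, so the revenue is $k/4$.

In a tariff, type $b$ never accepts a price above $2^b$. Each of the two steps therefore collects at most $\sup_pp\sum_{b:2^b\ge p}2^{-b}\le2$.

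(b) Take the states, types and weights of Appendix D, but give every type the uniform prior. Type $(i,z)$ at level $\ell$ now values the full data at $2^Ta_\ell$ if row $i$ equals $z$, and everything else at $0$. In the mechanism, replace each fee $a_\ell$ by a deposit $2^Ta_\ell$ that is refunded if a guess fails.

Let $P'$ be the type's belief in Appendix D. Its density on $\mathcal F_t$ is $2^t$ while row $i$ agrees with $z$, and $0$ otherwise. Every plan therefore has the same expected value as it had there.

Sessions whose guesses contradict columns already seen deliver nothing new, and can be dropped. Any other level-$\ell$ session, opened after $t$ columns have been seen, has expected net cost at least $2^ta_\ell$. So every plan pays at least what it paid under $P'$. Naming $(i,z)$ at the start pays exactly the same as before. It remains optimal, and the revenue is at least $\ln(T/2)$.

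In a tariff, the type pays nothing once row $i$ departs from $z$. A price $p$ quoted after $t$ columns thus acts exactly like the price $2^{-t}p$ in Appendix D. Hence $\mathsf{TAR}\le1+o(1)$. □

## F. Proof of Theorem 4.1

**Lemma F.1.** *Every plan $s$ is $(4\kappa^2,2)$-coverable.*

*Proof.* Put $\gamma=\delta B/(2\kappa^2)$. Let $s'$ follow $s$, but halt rather than let its total payment exceed $\gamma$. For a view $w$ at $x$, let $e'_i(w)$ be the probability that $s'$ exits $x$ through a point of source $i$.

Define $\sigma$ to take a point from the least source $i$ with $e'_i(w)\ge\delta/(2\kappa)$, and to stop if there is none.

The plan $s'$ exits $\sigma(\omega)$ with probability less than $\delta/2$. By Markov's inequality, $s$ and $s'$ differ with probability at most $c_s(\omega)/\gamma$. This is at most $\delta/2$ when $4\kappa^2c_s(\omega)\le\delta^2B$, which proves (2).

To afford $\sigma$, repeat independent runs of $s'$ until the pooled holding dominates $\sigma(\omega)$. Fix $\omega$ and a source $i$ with $\sigma_i(\omega)>0$. The step at which $\sigma$ took its last point from $i$ shows that one run obtains $\sigma_i(\omega)$ such points with probability at least $\delta/(2\kappa)$. Summing over sources, the expected number of runs is at most $2\kappa^2/\delta$. Each costs at most $\gamma$, for an expected total of at most $B$. □

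**Upper bound.** Formula (4) with $\eta=1/2$ gives $\Gamma=4+2\ln(136\kappa^2L)$, which has the stated order.

**Lower bound.** Take a known state and $\kappa$ sources of one point each. For $\ell=0,\dots,\lfloor\log_2\kappa\rfloor$, put $\rho_\ell=2^\ell/\kappa$. A level-$\ell$ type is a random set $S$ that contains each point independently with probability $\rho_\ell$. His value is the number of points of $S$ he holds. Level $\ell$ has weight $2^{-\ell}$.

Selling each point at price $1$ earns $\lfloor\log_2\kappa\rfloor+1$.

A tariff fixes an order and total prices $\pi(t)$. Put $V^*(\rho)=\max_t(\rho t-\pi(t))$, which lies in $[0,\rho\kappa]$. Let $N_t$ count the points of $S$ among the first $t$, and let $Z=\max_t|N_t-\rho_\ell t|$. Doob's $L^2$ inequality gives $\mathbb EZ\le2\cdot2^{\ell/2}$.

By the argument for (6) with $\epsilon=1$, the type pays at most
$$\max_t\big(2N_t-\pi(t)\big)-2\max_t\big(N_t-\pi(t)\big)\le V^*(2\rho_\ell)-2V^*(\rho_\ell)+4Z.$$
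After weighting by $2^{-\ell}$, the $V^*$ terms telescope to at most $2$. The remaining terms sum to at most $8\sum_\ell2^{-\ell/2}<28$. Hence $\mathsf{TAR}<30$, and $\mathsf{OPT}/\mathsf{TAR}=\Omega(\log\kappa)$. □
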